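# The Price of Noisy Function Values in Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sampling problems the log density can only be estimated, and no gradient is available. Consider a well-conditioned log-concave target in $d$ dimensions whose potential is evaluated with noise of variance $\sigma^2\ge1$. The best known sampler uses about $\sigma^2d$ evaluations, whereas $O(\sigma^2+d)$ suffice for an isotropic Gaussian. We show that neither bound gives the correct price of noise. We construct a sampler that reaches error $\varepsilon$ in Wasserstein or total variation distance with $\widetilde O(\sigma^2(d/\varepsilon^2)^{1/3}+d^2/\varepsilon^2)$ evaluations, for $d^{-1/4}\le\varepsilon\le\sqrt d$. We prove that every algorithm needs $\widetilde\Omega(\sigma^2\min\{(d/\varepsilon^2)^{1/3},d^{1/4}\})$ evaluations to reach Wasserstein error $\varepsilon\le\sqrt d/\log^3d$. When the noise dominates, this determines the complexity up to logarithmic factors for all such $\varepsilon\ge d^{1/8}$. For constant total variation error, it places the factor multiplying $\sigma^2$ between $d^{1/4}$ and $d^{1/3}$. In particular, the price of noise is sublinear in the dimension, but it is necessarily polynomial.

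## 1 Introduction

Most guarantees for sampling from $\pi\propto e^{-V}$ assume that $V$ or $\nabla V$ can be computed exactly. This fails when $V$ is an expected loss estimated by simulation or from a mini-batch. If the simulator is a black box, each call returns a single number, namely $V(x)$ plus noise of variance $\sigma^2$. In this paper we ask how many such calls are needed for one sample when $V$ is strongly convex and smooth. In this introduction the condition number is bounded and logarithmic factors are omitted.

Work on this problem has followed two directions. The first keeps an accept–reject step and corrects it for the noise, as in the penalty method [5] and pseudo-marginal MCMC [2]. Scaling limits for random walk proposals call for order $d$ iterations, each with noise of order one [22], and hence for $\sigma^2d$ evaluations. The second direction feeds finite differences into a Langevin algorithm [21]. The strongest general guarantee we know is due to Chen, Chewi, Daskalakis and Rakhlin [7]. They obtain high accuracy with $d\max(\sigma^2,1)$ evaluations, and remark that a sublinear dependence on $d$ is not expected.

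Other evidence suggests that the factor multiplying $\sigma^2$ could be removed altogether. For $\pi=N(\mu,I)$, finite differences give an exact sample from $O(\sigma^2+d)$ evaluations with Gaussian noise. With stochastic *gradients*, the noise enters the complexity additively [7]. With exact gradients, $d^{o(1)}$ queries suffice for constant accuracy [19]. The known lower bounds concern gradient oracles [6, 7, 10, 24]. For the price of noisy values on this class, we know of none beyond the elementary $\Omega(\sigma^2)$. The correct factor could therefore have been anywhere between $1$ and $d$.

We rule out both ends of this range. With the strong convexity parameter normalized to one, the coefficient of $\sigma^2$ is as follows.

| Accuracy | Upper bound [7] | Theorem 1 (upper) | Theorem 2 (lower) |
|---|---|---|---|
| $W_2\le\varepsilon$, for $d^{1/8}\le\varepsilon\le\sqrt d/\log^3 d$ | $d$ | $(d/\varepsilon^2)^{1/3}$ | $(d/\varepsilon^2)^{1/3}$ |
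| Constant total variation | $d$ | $d^{1/3}$ | $d^{1/4}$ |

Our upper bound also has an additive term $d^2/\varepsilon^2$ that does not depend on the noise. The first row is tight. We do not close the gap in the second row.

Our sampler uses the evaluation noise as its Brownian motion, an idea that goes back to stochastic annealing [4] and stochastic gradient Fisher scoring [1]. It runs Langevin dynamics on a Gaussian smoothing of $\pi$, where finite differences can use long baselines, and then reverses the heat flow. Gaussian smoothing and reverse heat flow are familiar from samplers with exact gradients [8, 9, 16]. The difficulty here is that the finite differences must be centered at a point that is too expensive to locate. We use a very noisy center, hold it fixed for many steps, and show that the trajectory reveals little about it. The fact that centered errors in a drift have only a second-order effect was used for stochastic gradients in [11].

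For the lower bound, we hide a linear tilt of the potential in the low-lying regions of a short-range random field. The target concentrates on these regions, but an algorithm must pay separately to find each one. Gaussian random fields are also used in [24], to hide information from exact first-order queries.

Section 2.1 describes the model and the algorithm, and Section 2.2 states its guarantee. Section 2.3 constructs the hard potentials and states the lower bound. All proofs are in the appendices.

## 2 Methods

We first show how noisy values yield a smoothed gradient with a prescribed amount of Gaussian noise, and build the sampler from this step. We then bound its error and cost. Finally, we construct potentials on which its trade-off between error and cost cannot be improved.

Throughout, $|\cdot|$ is the Euclidean norm and $W_2$ is the quadratic Wasserstein distance. The letters $c,C$ denote positive universal constants that may change between appearances. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of the logarithms of the problem parameters.

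### 2.1 Sampling with noisy finite differences

Let $\pi\propto e^{-V}$ on $\mathbb R^d$, with $d\ge3$. An algorithm chooses query points adaptively and finally outputs one point. The law of its output includes both its own randomness and that of the oracle.

**Assumption 1.** $V$ is twice continuously differentiable, $I\preceq\nabla^2V\preceq\kappa I$, and its minimizer satisfies $|x^*|\le\sqrt d$.

**Assumption 2.** A query at $x$ returns $V(x)+\zeta$, where $\zeta$ is a fresh draw from a law that may depend on $x$, and $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

We describe the algorithm for $\zeta\sim N(0,\sigma^2)$. Lemma 8 reduces the general case to this one.

For a matrix $O\in SO(d)$ with columns $e_1,\dots,e_d$, define the orthogonal finite difference [13, 14]
$$
D_r(z,O)=\sum_{j=1}^d\frac{V(z+re_j)-V(z-re_j)}{2r}\,e_j .
$$
The procedure $\mathrm{Probe}(z,r,v)$ draws $O$ uniformly and averages $n=\lceil\sigma^2/(2r^2v)\rceil$ evaluations at each of the $2d$ points. The resulting estimate has noise covariance $\sigma^2(2nr^2)^{-1}I\preceq vI$. The procedure then adds independent Gaussian noise so that
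$$
\mathrm{Probe}(z,r,v)=D_r(z,O)+N(0,vI),\qquad\text{using at most } 2d+\frac{\sigma^2d}{r^2v}\text{ evaluations.}\tag{1}
$$

Write $\pi_s=\pi*N(0,sI)\propto e^{-V_s}$. Then
$$
\nabla V_s(y)=\int\nabla V\,d\nu_{y,s},\qquad \nu_{y,s}(dx)\propto e^{-V(x)-|x-y|^2/(2s)}\,dx .\tag{2}
$$
The law $\nu_{y,s}$ is close to $N(y-s\nabla V(y),sI)$, so it has radius about $\sqrt{sd}$. By (1), driving a diffusion with probes of this radius costs about $\sigma^2/s$ evaluations per unit time.

The shift $-s\nabla V(y)$ cannot be ignored. We estimate it once per block of steps, with an error whose variance is a constant fraction of $s$, and count this error as part of the smoothing.

> **Algorithm 1** (smoothed Langevin dynamics from noisy values)
>
> **Input:** smoothing level $\eta$, step size $h\le\eta$, horizon $T$.
>
> **Procedure** $\mathrm{Block}(y,s,\mathrm{mode})$
> 1. In mode *mix*, set $\theta=1/2$, $\Delta=s$ and $s(t)=s$. In mode *reverse*, set $\theta=1$, $\Delta=s/2$ and $s(t)=s-t$.
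> 2. Draw the pilot $\hat g=\mathrm{Probe}\big(y,\sqrt{sd/2},1/(2s)\big)$.
> 3. Set $K=\lceil\Delta/h\rceil$, $h'=\Delta/K$ and $y_0=y$. For $k=0,\dots,K-1$, set
> $$s_k=s(kh'),\qquad z_k=y_k-s_k\hat g,\qquad r_k^2=d\big(s_k-s_k^2/(2s)\big),$$
> $$y_{k+1}=y_k-\theta h'\,\mathrm{Probe}\big(z_k,r_k,1/(\theta^2h')\big).$$
> 4. Return $y_K$.
>
> **Main routine**
> 1. Draw $y\sim N(0,I/(2\kappa))$.
> 2. Repeat $\lceil T/\eta\rceil$ times: $y\leftarrow\mathrm{Block}(y,\eta,\text{mix})$.
> 3. Set $s=\eta$. While $s>h$, set $y\leftarrow\mathrm{Block}(y,s,\text{reverse})$ and then $s\leftarrow s/2$.
> 4. Output $y+N(0,sI)$.

### 2.2 Convergence and number of evaluations

For a sufficiently small universal constant $c_0$, choose
$$
T=4\log\frac{12\kappa d}{\varepsilon^2},\qquad
\eta=c_0\min\Big\{\Big(\frac{\varepsilon^2}{\kappa^4dT}\Big)^{1/3},\frac{\varepsilon^2}{\kappa^2T}\Big\},\qquad
h=\frac{c_0\varepsilon^2}{\kappa^2dT}.\tag{3}
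$$
For $\varepsilon\le\sqrt d$ these satisfy $T\ge1$, $\kappa\eta\le c_0$ and $1\le\eta/h\le d$.

**Theorem 1.** *Suppose Assumption 1 holds and $0<\varepsilon\le\sqrt d$.*

*(a) With $N(0,\sigma^2)$ noise, the output law $\hat\pi$ of Algorithm 1 satisfies $\mathrm{KL}(\hat\pi\|\pi)\le\varepsilon^2/2$. The number of evaluations is*
$$
\widetilde O\Big(\sigma^2\Big[\kappa^{4/3}\Big(\frac d{\varepsilon^2}\Big)^{1/3}+\frac{\kappa^2}{\varepsilon^2}\Big]+\frac{\kappa^2d^2}{\varepsilon^2}\Big).\tag{4}
$$

*(b) Under Assumption 2, there is an algorithm with the same bound (4) whose output law satisfies $W_2(\hat\pi,\pi)\le\varepsilon$ and $\mathrm{TV}(\hat\pi,\pi)\le\varepsilon$.*

The proof is in Appendix A. Its main step shows that the effective error in the drift is about $\kappa^2\eta^{3/2}\sqrt d$. Setting this equal to $\varepsilon$ and paying $\sigma^2/\eta$ gives the first term in (4).

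**Remark 1.**

1. The term $\kappa^2/\varepsilon^2$ in the bracket is dominated by the first term when $\varepsilon^4\ge\kappa^2/d$.
2. For constant $\kappa$ and $\varepsilon$, the bound is $\widetilde O(\sigma^2d^{1/3}+d^2)$. It improves on [7] when $\sigma^2\gg d$, and does so by a factor $d^{2/3}$ when $\sigma^2\ge d^{5/3}$. For weak noise or very high accuracy, [7] remains preferable.
3. The algorithm in (b) needs only the bound $\sigma$. It does not estimate the variance or the law of the noise.

### 2.3 A lower bound from gated potentials

#### Construction

Let $L=\log d$ and fix $\eta\in[d^{-1/4},1/(4L)]$. For small universal constants $c_2\ll c_1\ll1$, put
$$
\ell^2=\eta d,\qquad a^2=\frac{c_1^2\eta^2d}{L},\qquad \Lambda^2=\frac{c_2^2\eta^3d}{L^2}.\tag{5}
$$
Let $H$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance
$$
k(x,x')=a^2e^{-|x-x'|^2/(2\ell^2)}.
$$
Independently, let $\mu\sim N(0,(\Lambda^2/d)I)$. Fix three smooth functions.

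- The cutoff is $\chi(x)=\chi_0(|x|/\sqrt d)$, where $\chi_0$ takes values in $[0,1]$, equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,3]$.
- The gate $\psi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,-1/2]$ and vanishes on $[-1/4,\infty)$.
- The clipping function $\tau$ is odd and bounded, with $\tau(u)=u$ on $[-2,2]$, $0\le\tau'\le1$ and $|\tau''|\le1/20$.

The hard potential is
$$
V(x)=\frac{|x|^2}2+\chi(x)H(x)-\Psi(x)U(x),\tag{6}
$$
where
$$
\Psi(x)=\chi(x)\,\psi\big(H(x)/a^2\big),\qquad U(x)=\Lambda^2\,\tau\big(\langle\mu,x\rangle/\Lambda^2\big).
$$
At a typical Gaussian point, $H$ has size $a\ll a^2$, so the gate is closed and $V$ does not depend on $\mu$. Under $\pi$, the field is close to $-a^2$, so the gate is open and the mass is displaced by about $\mu$.

#### Analysis of the construction

Define
$$
A_\mu=\{x:\sqrt d/2\le|x|\le2\sqrt d,\ \ 0.7\Lambda^2\le\langle\mu,x\rangle\le2\Lambda^2\},
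$$
$$
E_\mu=\{x:|x|\le3\sqrt d,\ \ |\langle\mu,x\rangle|\ge\Lambda^2/2\}.
$$

**Proposition 1.** *There is a universal $c_3>0$ such that the following holds for all large $d$, uniformly in $\eta$.*

*(i) With probability at least $0.97$ over $(H,\mu)$, we have $\frac23I\preceq\nabla^2V\preceq\frac43I$ everywhere and $\pi(A_\mu)\ge0.99$.*

*(ii) Let $0<\sigma\le\exp(d^{1/5})$. Any algorithm making at most $c_3\sigma^2/(\eta L^2)$ evaluations with $N(0,\sigma^2)$ noise outputs a point of $E_\mu$ with probability at most $0.03$. This probability includes the draw of $(H,\mu)$.*

**Theorem 2.** *Let $d$ be large and $0<\sigma\le\exp(d^{1/5})$. Consider an algorithm that makes at most $N$ evaluations with $N(0,\sigma^2)$ noise. Let $\mathcal V$ be the class of smooth potentials with $I\preceq\nabla^2V\preceq2I$ and minimizer $0$.*

*(a) If $\mathrm{TV}(\hat\pi,\pi)\le1/2$ for every $V\in\mathcal V$, then*
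$$N\ge\frac{c\,\sigma^2d^{1/4}}{\log^2d}.$$

*(b) If $0<\varepsilon\le\sqrt d/\log^3d$ and $W_2(\hat\pi,\pi)\le\varepsilon$ for every $V\in\mathcal V$, then*
$$N\ge\frac{c\,\sigma^2}{\log^3d}\min\Big\{\Big(\frac d{\varepsilon^2}\Big)^{1/3},\,d^{1/4}\Big\}.$$

Both results are proved in Appendix B. Combining Theorems 1 and 2 gives the optimal rate.

**Corollary 3.** *Fix $\kappa\ge2$. Suppose $d^{1/8}\le\varepsilon\le\sqrt d/\log^3d$ and $d^{5/3}\varepsilon^{-4/3}\le\sigma^2\le\exp(d^{1/5})$. Under Assumptions 1 and 2, the minimax number of evaluations needed for $W_2(\hat\pi,\pi)\le\varepsilon$ is*
$$
\widetilde\Theta\big(\sigma^2(d/\varepsilon^2)^{1/3}\big).
$$

**Remark 2.**

1. In terms of the root mean square error per coordinate, $\delta=\varepsilon/\sqrt d$, the optimal rate is $\sigma^2\delta^{-2/3}$ in this range.
2. The two terms in Theorem 2(b) correspond to two ways of learning $\mu$. An algorithm can stay in one open region, where baselines have length about $\sqrt{\eta d}$, and pay $\sigma^2/\eta$. It can also find about $\Lambda^2$ distant open regions, and pay about $\sigma^2$ for each. The costs are equal at $\eta\approx d^{-1/4}$.
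3. The lower bound allows unlimited memory and computation. It does require independent noise across evaluations, so it does not cover oracles that reuse one random seed at several points.

## 3 Conclusion

We have shown that the price of noisy function values in well-conditioned log-concave sampling is a fractional power of the dimension. For Wasserstein errors between $d^{1/8}$ and $\sqrt d/\log^3d$, it is $\sigma^2(d/\varepsilon^2)^{1/3}$ up to logarithmic factors. For constant total variation error, the exponent lies in $[1/4,1/3]$, and its exact value remains open. We also do not know the optimal dependence on $\kappa$ or the optimal noise-independent term.

## Appendix A. Proof of the upper bound

For a random vector $Z$, write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. We use four standard facts.

**(F1)** [3, 20] If $\nu\propto e^{-f}$ with $\nabla^2f\succeq\lambda I$, then
$$W_2^2(\rho,\nu)\le\frac2\lambda\mathrm{KL}(\rho\|\nu)\le\frac1{\lambda^2}\mathbb E_\rho\Big|\nabla\log\frac\rho\nu\Big|^2.$$

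**(F2)** [18, Theorem 5.16], [20] For $d\ge3$, every law $\rho$ on $SO(d)$ satisfies $W_2^2(\rho,\mathrm{Haar})\le(C/d)\,\mathrm{KL}(\rho\|\mathrm{Haar})$ in the Frobenius metric.

**(F3)** [17, Chapter 7] Let $dY_t=b_t\,dt+dB_t$ on a bounded time interval. Here $B$ is a Brownian motion for some filtration, $b$ is adapted, and $\mathbb E|Y_0|^2+\mathbb E\int|b_t|^2dt<\infty$. Let $f_t$ be a nonanticipative functional of the path, uniformly Lipschitz in the supremum norm, with $f_t(0)$ bounded. Let $Q$ be the law of the solution with drift $f$ and the same initial law. Then
$$
\mathrm{KL}(\mathrm{Law}(Y)\|Q)=\frac12\mathbb E\int\big|\mathbb E[b_t\mid Y_{\le t}]-f_t(Y)\big|^2dt .
$$

**(F4)** [23, Theorem 3] If $\nu\propto e^{-f}$ is $\lambda$-strongly log-concave, the law $\rho_t$ of $dY=-\frac12\nabla f(Y)dt+dB$ satisfies $R_2(\rho_t\|\nu)\le e^{-\lambda t/2}R_2(\rho_0\|\nu)$. Here $R_2(\rho\|\nu)=\log\int\rho^2/\nu$.

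We also use $(1+s)^{-1}I\preceq\nabla^2V_s\preceq\kappa I$, and the fact that $dY_t=-\nabla V_{\eta-t}(Y_t)dt+dB_t$ carries $\pi_\eta$ to $\pi$ in time $\eta$ (see [9]).

Fact (F3) has the following consequence, a form of Duncan's bound [12]. Suppose $Y_0$ is deterministic and $\xi$ is measurable at time zero. Since $I(\xi;Y_{\le t})\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y_{\le t}\mid\xi)\|Q)$ for every $Q$, Jensen's inequality gives
$$
I(\xi;Y_{\le t})\le\frac12\mathbb E\int_0^t|b_u-f_u(Y)|^2du\tag{7}
$$
for every $f$ as in (F3).

We begin with two lemmas on the gradient estimates.

**Lemma 4.** *Fix $z$ and $r$. Let $O$ be Haar distributed, and put $G_r(z)=\mathbb ED_r(z,O)$.*

*(a) $G_r(z)=\mathbb E\nabla V(z+rS)$, with $S$ uniform in the unit ball. In particular, $G_r$ is $\kappa$-Lipschitz.*

*(b) $\|D_r(z,O)-\nabla V(z)\|^2\le2\kappa^2r^2$.*

*(c) For every law $\rho$ on $SO(d)$,*
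$$\Big|\int D_r(z,\cdot)\,d\rho-G_r(z)\Big|^2\le\frac{C\kappa^2r^2}d\,\mathrm{KL}(\rho\|\mathrm{Haar}).$$

*Proof.* Each column of $O$ is uniform on the sphere, so (a) is the divergence theorem.

For $|e|\le1$, let
$$q(e)=\frac{V(z+re)-V(z-re)}{2r}-\langle\nabla V(z),e\rangle .$$
This function is odd. Its gradient is $\frac12[\nabla V(z+re)+\nabla V(z-re)]-\nabla V(z)$, which has norm at most $\kappa r$. The Poincaré inequality on the sphere gives $\mathbb Eq(e_j)^2\le\kappa^2r^2/(d-1)$. With $\mathbf q(O)=(q(e_j))_{j\le d}$, we have $D_r(z,O)-\nabla V(z)=O\mathbf q(O)$, which proves (b).

For (c), couple $O'\sim\rho$ optimally with a Haar distributed $O$. Then
$$
|O'\mathbf q(O')-O\mathbf q(O)|\le\big(\kappa r+|\mathbf q(O)|\big)\,|O'-O|_F .
$$
Take expectations and apply the Cauchy–Schwarz inequality, (b) and (F2). ∎

**Lemma 5.** *For $y,g\in\mathbb R^d$, $s>0$ and $X\sim N(y-sg,sI)$,*
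$$
|\mathbb E\nabla V(X)-\nabla V_s(y)|\le\kappa s\,\|\nabla V(X)-g\|.
$$

*Proof.* The law $\nu_{y,s}$ is $1/s$-strongly log-concave. The gradient of the log density of $X$ relative to $\nu_{y,s}$ is $\nabla V-g$. By (F1), $W_2(\mathrm{Law}(X),\nu_{y,s})\le s\|\nabla V(X)-g\|$. The claim follows from (2), because $\nabla V$ is $\kappa$-Lipschitz. ∎

We now study one block, conditionally on everything that precedes it. Let $y$ be its starting point and $s\le\eta$ its level. By (1), the pilot is
$$\hat g=g+\xi/\sqrt{2s},$$
where $g$ is the noiseless finite difference and $\xi\sim N(0,I)$ is independent of $g$. Let $O_k$ be the frame used in step $k$, and put $D_k=D_{r_k}(z_k,O_k)$. The iterates are the values at times $kh'$ of the process
$$
dY_t=-\theta D_k\,dt+dB_t,\qquad kh'\le t<(k+1)h' .
$$
We regard $\xi$ and all frames as drawn at time zero, independently of $B$. Note that $3sd/8\le r_k^2\le sd/2$. Put
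$$
\Gamma=|\nabla V(y)|^2+\kappa d,\qquad\omega=\sqrt{\kappa s\Gamma}.
$$
Then $\kappa\sqrt{sd}\le\omega$, $\kappa s\sqrt\Gamma\le\omega$ and $\omega\le\sqrt{c_0\Gamma}$.

**Lemma 6.** *If $c_0$ is small enough, then throughout the block*
$$
\|g-\nabla V(y)\|+\|D_k-\nabla V(y)\|+\kappa\|Y_t-y\|\le C\omega,\tag{8}
$$
*and*
$$
\mathbb EV(Y_\Delta)-V(y)\le\Delta\big(-\tfrac38\Gamma+\tfrac32\kappa d\big).\tag{9}
$$

*Proof.* Lemma 4(b) gives $\|g-\nabla V(y)\|\le\omega$, so $\|g\|\le2\sqrt\Gamma$. The frame $O_k$ is independent of $(g,z_k)$, and $z_k=y_k-s_kg-s_k\xi/\sqrt{2s}$. Hence
$$
\mathbb E\big[\,|D_k-\nabla V(y_k-s_kg)|^2\,\big|\,g\big]\le C\kappa^2sd .\tag{10}
$$
Let $u=\sup_t\|Y_t-y\|$, which is finite because $D_r(z,O)$ grows at most linearly in $z$. By (10), $\|D_k-\nabla V(y)\|\le C\omega+\kappa u$. Integrating the drift gives
$$
\kappa u\le\kappa s(\sqrt\Gamma+C\omega+\kappa u)+\kappa\sqrt{sd}.
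$$
Since $\kappa s\le c_0$, this yields $\kappa u\le C\omega$ and proves (8).

By (8), both $D_k$ and $\nabla V(Y_t)$ are within $C\sqrt{c_0\Gamma}$ of $\nabla V(y)$ in $L^2$. For small $c_0$ it follows that
$$
\mathbb E\langle\nabla V(Y_t),D_k\rangle\ge|\nabla V(y)|^2-\Gamma/4=\tfrac34\Gamma-\kappa d .
$$
Itô's formula, with $\operatorname{tr}\nabla^2V\le\kappa d$ and $\theta\in\{1/2,1\}$, gives (9). ∎

The next lemma is the main estimate. The squared error of $D_k$ itself can be of order $\kappa^2sd$, which is too large. By (F3), however, only its conditional mean given the trajectory matters.

**Lemma 7.** *Let $\mathcal G_t=\sigma(g,Y_{\le t})$. For $t$ in step $k$,*
$$
\big\|\mathbb E[D_k\mid\mathcal G_t]-\nabla V_{s(t)}(Y_t)\big\|^2\le C\big[(\kappa^3s^3+\kappa h)\Gamma+\kappa^2s\big].
$$

*Proof.* Define the $\mathcal G_t$-measurable vector
$$
\bar G_k=\int G_{r_k}\big(y_k-s_kg-s_kw/\sqrt{2s}\big)\,N(0,I)(dw).
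$$
We pass from $D_k$ to $G_{r_k}(z_k)$, then to $\bar G_k$, and then to the exact drift.

*Step 1: the frame.* Condition on $g$, $\xi$ and $Y_{\le kh'}$. Then $z_k$ is fixed and $O_k$ is Haar distributed. Apply (7) on the current step with the constant reference drift $-\theta\nabla V(z_k)$. By Lemma 4(b), the information about $O_k$ in the path up to time $t$ is at most $Ch\kappa^2sd$.

Mutual information is the expected divergence of the posterior from the prior. Lemma 4(c), applied to the posterior of $O_k$, therefore gives
$$
\big\|\mathbb E[D_k\mid\mathcal G_t,\xi]-G_{r_k}(z_k)\big\|^2\le C\kappa^2s\cdot h\kappa^2sd\le C\kappa^4s^3d ,\tag{11}
$$
where we used $h\le s$.

*Step 2: the pilot noise.* Condition on $g$ only. Apply (7) with the reference drift equal to $-\theta\nabla V(y_j-s_jg)$ during step $j$. By (10),
$$I(\xi;Y_{\le t}\mid g)\le C\kappa^2s^2d.$$
For fixed $y_k$ and $g$, the integrand defining $\bar G_k$ is $\kappa\sqrt s$-Lipschitz in $w$. Applying (F1) to the posterior of $\xi$ given $\mathcal G_t$ yields
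$$
\big\|\mathbb E[G_{r_k}(z_k)\mid\mathcal G_t]-\bar G_k\big\|^2\le2\kappa^2s\,I(\xi;Y_{\le t}\mid g)\le C\kappa^4s^3d .\tag{12}
$$
The right sides of (11) and (12) are at most $C\kappa^3s^3\Gamma$.

*Step 3: the bias.* Let $Z\sim N(0,I)$ be independent of the algorithm, and let $S$ be uniform in the unit ball. We have
$$d\,\mathbb E(1-|S|)^2=\frac{2d}{(d+1)(d+2)}\le1,\qquad \mathbb E(|Z|-\sqrt d)^2\le2.$$
Coupling the two vectors to have the same direction gives $W_2(\sqrt dS,Z)\le C$.

Since $s_k^2/(2s)+r_k^2/d=s_k$, Lemma 4(a) implies
$$
\big|\bar G_k-\mathbb E_Z\nabla V(y_k-s_kg+\sqrt{s_k}Z)\big|\le C\kappa\sqrt s .
$$
Put $X_t=Y_t-s(t)g+\sqrt{s(t)}Z$. Since $|s_k-s(t)|\le h$,
$$
|\bar G_k-\mathbb E_Z\nabla V(X_t)|\le C\kappa\big(\sqrt s+|Y_t-y_k|+h|g|+\sqrt{hd}\big).
$$
By (8), $\|Y_t-y_k\|\le Ch\sqrt\Gamma+\sqrt{hd}$. Hence
$$
\|\bar G_k-\mathbb E_Z\nabla V(X_t)\|^2\le C(\kappa^2s+\kappa h\Gamma).\tag{13}
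$$
Finally, (8) gives $\|\nabla V(X_t)-g\|\le C\omega$. Lemma 5, applied conditionally on $(Y_t,g)$, then gives
$$
\|\mathbb E_Z\nabla V(X_t)-\nabla V_{s(t)}(Y_t)\|^2\le C\kappa^2s^2\omega^2=C\kappa^3s^3\Gamma .\tag{14}
$$
Take the conditional expectation given $\mathcal G_t$ inside (11), and combine it with (12)–(14). ∎

The last lemma removes the assumption of Gaussian noise. It is a one-dimensional use of the Poisson rejection step of [7, Section 3.1], a construction from the Bernoulli factory literature [15].

**Lemma 8.** *Suppose Assumption 2 holds and $0<\delta<1/2$. Using at most $C\log(1/\delta)$ evaluations at $x$, one can produce a variable within total variation $\delta$ of $N(V(x),\tilde\sigma^2)$, where $\tilde\sigma\le C\sigma\log(1/\delta)$ is known and does not depend on $x$.*

*Proof.* Write $v=V(x)$. Let $B^2=C\log(1/\delta)\ge1$ and $\tilde\sigma=4\sigma B^2$. Make one evaluation $v_0$. With probability at least $1-2e^{-B^2/2}$ we have $|v_0-v|\le\sigma B$. Condition on such a value.

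Repeat the following trial until it succeeds. Draw $Z\sim N(0,1)$ and $J\sim\mathrm{Poisson}(2)$, and make evaluations $v_1,\dots,v_J$. Let $W_i$ be $Z(v_i-v_0)/\tilde\sigma$ clipped to $[-1,1]$. With probability $\prod_i(1+W_i)/2$, output $v_0+\tilde\sigma Z$.

Given $Z=z$, the success probability is $e^{w(z)-1}\ge e^{-2}$, where $w(z)=\mathbb E[W_1\mid Z=z]$. The accepted $Z$ therefore has density proportional to $\phi e^{w}$, with $\phi$ the standard normal density. If $w$ were replaced by $w_0(z)=z(v-v_0)/\tilde\sigma$, the output would be exactly $N(v,\tilde\sigma^2)$.

For $|z|\le B$, both $w$ and $w_0$ lie in $[-1,1]$, and
$$
|w(z)-w_0(z)|\le\frac{\mathbb E(|v_1-v|-3\sigma B)_+}{4\sigma B}\le e^{-B^2}.
$$
On $|z|>B$, both $\phi e^w$ and $\phi e^{w_0}$ have mass at most $Ce^{-B^2/4}$, because $|w|\le1$ and $|v-v_0|/\tilde\sigma\le1/4$. Both have total mass at least $e^{-1}$. The total variation error is thus at most $Ce^{-B^2/4}$.

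The number of trials has a geometric tail and each trial uses a Poisson number of evaluations. Stopping after $C\log(1/\delta)$ evaluations therefore adds error at most $\delta/2$. ∎

**Proof of Theorem 1.** (a) Concatenate the interpolated blocks, and treat the final Gaussian addition as a segment with zero drift. Let $Q$ be the law of the process with the same initial law and the exact drifts. These are $-\frac12\nabla V_\eta$ during the mixing blocks, followed by the reverse heat flow from level $\eta$ to level $0$. Let $\nu$ be its final law.

*The exact process.* The Hessian bounds give $\pi(x)\ge(2\pi)^{-d/2}e^{-\kappa|x-x^*|^2/2}$. By Jensen's inequality,
$$\pi_\eta(y)\ge(2\pi)^{-d/2}e^{-\kappa|y|^2-\kappa d-\kappa\eta d/2}.$$
Hence $R_2(N(0,I/(2\kappa))\|\pi_\eta)\le3\kappa d$. Fact (F4) with $\lambda=1/2$ and the data processing inequality give
$$
R_2(\nu\|\pi)\le3\kappa d\,e^{-T/4}=\varepsilon^2/4 .
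$$

*Comparison with the algorithm.* Initially $\mathbb EV(y)-V(x^*)\le\kappa d$, and the total duration is at most $3T$. Summing (9) over the blocks gives
$$
\sum_{\text{blocks}}\Delta\,\mathbb E\Gamma\le C\kappa dT .
$$
It also gives $\mathbb EV(y)-V(x^*)\le C\kappa dT$ after the last block, and hence $\mathbb E|\nabla V(y)|^2\le C\kappa^2dT$ there.

The final segment has duration at most $h$. For $u\le h$, Lemma 5 with $g=0$ gives $|\nabla V_u(z)|\le2(|\nabla V(z)|+\kappa\sqrt{hd})$. This segment therefore contributes at most $C\kappa^2hdT$ to (F3).

On the other segments we use Lemma 7. Conditioning on the trajectory alone can only reduce the error, by Jensen's inequality. We obtain
$$
\mathrm{KL}(\hat\pi\|\nu)\le CT\big(\kappa^4\eta^3d+\kappa^2hd+\kappa^2\eta\big)\le\varepsilon^2/8
$$
by (3), when $c_0$ is small. The variational formula for relative entropy gives $\mathbb E_{\hat\pi}\log(\nu/\pi)\le\mathrm{KL}(\hat\pi\|\nu)+R_2(\nu\|\pi)$. Thus
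$$
\mathrm{KL}(\hat\pi\|\pi)\le2\,\mathrm{KL}(\hat\pi\|\nu)+R_2(\nu\|\pi)\le\varepsilon^2/2 .
$$

*Cost.* By (1), the pilot costs at most $2d+4\sigma^2$ evaluations, and each step costs at most $2d+3\sigma^2h'/s$. A block therefore costs $O(\sigma^2+ds/h)$. There are $O(T/\eta+\log d)$ blocks, and their levels sum to $O(T)$. The total is
$$N_0=O\big(\sigma^2(T/\eta+\log d)+dT/h\big),$$
which is (4).

(b) Run the algorithm of part (a) with accuracy $\varepsilon/4$ and noise level $\tilde\sigma$, answering each of its $N_0$ queries by Lemma 8. Project the output onto the ball of radius $R=Cd/\varepsilon$ about the origin. Choose $\delta$ so that $N_0\delta\le(\varepsilon/(8R))^2$. Since $N_0$ depends on $\delta$ only through $\log^2(1/\delta)$, an inverse polynomial $\delta$ suffices, and the cost remains (4).

There are three errors.

- Replacing exact Gaussian answers by Lemma 8 costs at most $N_0\delta\le\varepsilon/8$ in total variation. After projection, it costs at most $2R\sqrt{N_0\delta}\le\varepsilon/4$ in $W_2$.
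- With exact Gaussian answers, (F1) and Pinsker's inequality bound the errors by $\varepsilon/4$ in $W_2$ and $\varepsilon/8$ in total variation. Projecting both laws increases neither.
- Since $\mathbb E_\pi|X|^4\le Cd^2$, projection moves $\pi$ by at most $\varepsilon/4$ in both distances when the constant in $R$ is large.

Adding these proves (b). ∎

## Appendix B. Proof of the lower bound

All $o(1)$ terms are as $d\to\infty$, uniformly in $\eta\in[d^{-1/4},1/(4L)]$. From (5),
$$
\Lambda^2\le\eta a^2,\qquad a^2=o(d),\qquad\Lambda^2\ge\frac{c_2^2}{\eta L^2},\qquad\Lambda^2\ge\frac{c_2^2d^{1/4}}{L^2}.\tag{15}
$$
With probability $1-o(1)$ we have $0.9\Lambda\le|\mu|\le1.1\Lambda$. We call such a $\mu$ *typical*. The first two lemmas describe the potential and its target.

**Lemma 9.** *For suitable $c_1,c_2$, with probability at least $0.99$ over $H$, every typical $\mu$ gives $\frac23I\preceq\nabla^2V\preceq\frac43I$ on $\mathbb R^d$.*

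*Proof.* For $j\in\{0,1,2\}$, consider the Gaussian process $(x,e)\mapsto\partial_e^jH(x)$ on $|x|\le3\sqrt d$, $|e|=1$. The kernel has the representation $k(x,x')=a^2\mathbb Ee^{i\langle w,x-x'\rangle}$ with $w\sim N(0,\ell^{-2}I)$. It follows that the process has standard deviation at most $Ca\ell^{-j}$ and canonical distance at most
$$Ca\ell^{-j}\big(|x-x'|/\ell+|e-e'|\big).$$
Its covering number at scale $ua\ell^{-j}$ is thus at most $(Cd/u)^{2d}$. Dudley's entropy bound gives an expected supremum of absolute value at most $Ca\ell^{-j}\sqrt{dL}$. By Markov's inequality, with probability at least $0.99$, throughout this ball,
$$
|H|\le Cc_1\eta d,\qquad|\nabla H|\le Cc_1\sqrt{\eta d},\qquad|\nabla^2H|_{\rm op}\le Cc_1 .
$$
We have $|\nabla\chi|\le C/\sqrt d$ and $|\nabla^2\chi|_{\rm op}\le C/d$. Hence $|\nabla^2(\chi H)|_{\rm op}\le Cc_1$, which is at most $1/10$ for small $c_1$.

By (5), each of $\Lambda|\nabla H|/a^2$, $\Lambda^2|\nabla^2H|_{\rm op}/a^2$ and $\Lambda/\sqrt d$ is at most $Cc_2/c_1$. Therefore
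$$
\Lambda|\nabla\Psi|+\Lambda^2|\nabla^2\Psi|_{\rm op}\le Cc_2/c_1 .
$$
Also $|U|\le C\Lambda^2$, $|\nabla U|\le1.1\Lambda$ and $|\nabla^2U|_{\rm op}\le1.21/20$. The product rule gives $|\nabla^2(\Psi U)|_{\rm op}\le0.07+Cc_2/c_1$, which is at most $1/5$ for small $c_2$. ∎

**Lemma 10.** *Uniformly over typical $\mu$, we have $\pi(A_\mu)\ge0.99$ with probability $1-o(1)$ over $H$.*

*Proof.* Let $\gamma_\mu=N(\mu,I)$. Then $\pi\propto w\,\gamma_0$ with $w=e^{-\chi H+\Psi U}$. Put $Z_*=e^{(a^2+|\mu|^2)/2}$. Since $\Lambda\to\infty$ and $\Lambda=o(\sqrt d)$, we have $\gamma_\mu(A_\mu^c)=o(1)$.

*Mass outside $A_\mu$.* We have $\Psi U\le\max(\langle\mu,x\rangle,0)$ and $\mathbb Ee^{-\chi H}\le e^{a^2/2}$. Hence
$$
\mathbb E\int_{A_\mu^c}w\,d\gamma_0\le e^{a^2/2}\big(1+e^{|\mu|^2/2}\gamma_\mu(A_\mu^c)\big)=o(Z_*).\tag{16}
$$

*Total mass.* Let $W=\int e^{-H-a^2/2}d\gamma_\mu$, so that $\mathbb EW=1$. For independent $X,X'\sim\gamma_\mu$, the event $|X-X'|^2\le d$ has probability at most $e^{-d/16}$. Outside this event, $k(X,X')\le a^2e^{-1/(2\eta)}\le a^2d^{-2}$. Thus
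$$
\mathbb EW^2=\mathbb Ee^{k(X,X')}\le e^{a^2/d^2}+e^{a^2-d/16}=1+o(1),
$$
and $W\to1$ in probability.

The part of $W$ coming from points with $x\notin A_\mu$ or $H(x)>-a^2/2$ has expectation at most
$$\gamma_\mu(A_\mu^c)+\mathbb P\big(N(-a^2,a^2)>-a^2/2\big)=o(1).$$
At all other points $\chi=\Psi=1$ and $U=\langle\mu,x\rangle$, so $w\,d\gamma_0=Z_*e^{-H-a^2/2}d\gamma_\mu$. Therefore $\int w\,d\gamma_0\ge Z_*/2$ with probability $1-o(1)$. Together with (16) and Markov's inequality, this proves the lemma. ∎

We now turn to algorithms. By conditioning on its internal randomness and adding unused queries, we may assume that the algorithm is deterministic and makes exactly $N$ queries $x_1,\dots,x_N$. Denote its output by $x_{N+1}$. We subtract the known term $|x_j|^2/2$ from each answer. Put
$$
b=\frac N{\sigma^2}\le\frac{c_3}{\eta L^2},\qquad M=\big\lceil C_3(1+b)(1+\eta\Lambda^2)\big\rceil ,
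$$
where $C_3\ge512$ is a universal constant chosen below, before $c_3$. By (15) and the bound on $\sigma$,
$$
\log(N+1)=o(\Lambda^2),\qquad b\eta L=o(1),\qquad \frac M{\Lambda^2}\le\frac{2C_3c_3}{c_2^2}+o(1).\tag{17}
$$
In particular, $M\le d$ when $c_3$ is small.

Call a query $x_j$ *open* if $\Psi(x_j)>0$, which implies $H(x_j)<-a^2/4$. An open query is a *center* if its distance from every earlier center exceeds $2\ell\sqrt L$. Let $\mathcal B$ be the event that there are at least $M$ centers. Let $P$ be the joint law of $H$, $\mu$ and the answers.

**Lemma 11.** *If $C_3$ is large enough, then $P(\mathcal B)\le0.01$.*

*Proof.* Let $Q$ be the joint law when the answers are $\chi(x_j)H(x_j)+N(0,\sigma^2)$, so that the gated term is absent. We first show that $Q(\mathcal B)$ is exponentially small.

*The posterior mean under $Q$.* Let $\mathbf y\in\mathbb R^N$ be the vector of answers. Let $\mathbf K_{ij}=\chi(x_i)\chi(x_j)k(x_i,x_j)$, which is a function of $\mathbf y$. Each query is determined by the earlier answers, so the likelihood has the same form as for a fixed design. Thus the density of $\mathbf y$ is the $N(0,\mathbf K+\sigma^2I)$ density evaluated at $\mathbf y$.

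Likewise, given $\mathbf y$, the field $H$ is Gaussian with covariance dominated by $k$. Its mean $m$ has squared norm
$$
|m|_k^2=\mathbf y^\top\mathbf K(\mathbf K+\sigma^2I)^{-2}\mathbf y
$$
in the reproducing kernel Hilbert space of $k$.

Let $Q'$ be the law of $\mathbf y$ when $k$ is replaced by $2k$. Then
$$
\frac{dQ'}{dQ}(\mathbf y)=\frac{\det(\mathbf K+\sigma^2I)^{1/2}}{\det(2\mathbf K+\sigma^2I)^{1/2}}
\exp\Big(\tfrac12\mathbf y^\top\mathbf K(\mathbf K+\sigma^2I)^{-1}(2\mathbf K+\sigma^2I)^{-1}\mathbf y\Big).
$$
The ratio of determinants is at least $e^{-\operatorname{tr}\mathbf K/(2\sigma^2)}\ge e^{-ba^2/2}$, and the exponent is at least $|m|_k^2/4$. The likelihood ratio has mean one under $Q$, so
$$
\mathbb E_Q\,e^{|m|_k^2/4}\le e^{ba^2/2}.\tag{18}
$$

*Counting centers under $Q$.* Given $\mathbf y$, consider a set $J$ of $M$ queries with pairwise distances above $2\ell\sqrt L$. There are at most $N^M$ such sets. For each of them,
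$$\sum_{i,j\in J}k(x_i,x_j)\le Ma^2(1+M/d^2)\le2Ma^2.$$
Hence $|\sum_{j\in J}m(x_j)|\le|m|_k\sqrt{2Ma^2}$. Moreover, $\sum_{j\in J}(H-m)(x_j)$ is conditionally a centered Gaussian with variance at most $2Ma^2$.

On $\mathcal B$, some such set satisfies $\sum_{j\in J}H(x_j)\le-Ma^2/4$. Then either $|m|_k^2\ge Ma^2/128$, or $\sum_{j\in J}(H-m)(x_j)\le-Ma^2/8$. By (18) and a union bound,
$$
Q(\mathcal B)\le e^{ba^2/2-Ma^2/512}+N^Me^{-Ma^2/256}\le2e^{-Ma^2/1024}.
$$
Here we used $M\ge512b$ and $\log(N+1)=o(a^2)$.

*Transfer to $P$.* Since $|\Psi U|\le C\Lambda^2$, the chain rule for relative entropy and (15) give
$$\mathrm{KL}(P\|Q)\le Cb\Lambda^4\le Cb\,\eta\Lambda^2a^2.$$
By data processing for the event $\mathcal B$,
$$
P(\mathcal B)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal B))}\le\frac{Cb\,\eta\Lambda^2a^2+\log2}{Ma^2/1024-\log2}.
$$
This is at most $0.01$ for large $C_3$. ∎

Call $x_j$ a *hit* if $x_j\in E_\mu$. The next lemma shows that few centers do not suffice to produce a hit.

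**Lemma 12.** *If $c_3$ is small enough, then*
$$P\big(\mathcal B^c\text{ and some }x_j,\ j\le N+1,\text{ is a hit}\big)\le0.02.$$

*Proof.* Condition on $H$. Set $w_j=\Psi(x_j)$ if there are fewer than $M$ centers among $x_1,\dots,x_j$, and $w_j=0$ otherwise. Consider the auxiliary experiment with answers
$$
\chi(x_j)H(x_j)-w_j\langle\mu,x_j\rangle+N(0,\sigma^2).
$$
Couple it with the true experiment by using the same $\mu$ and the same noise. At an open query that is not a hit, $U(x_j)=\langle\mu,x_j\rangle$. So on the event in the lemma, the two experiments agree up to and including the choice of the first hit. It suffices to bound the probability of a hit in the auxiliary experiment.

Given $H$, each $w_jx_j$ is determined by the earlier answers. The auxiliary experiment is therefore a Gaussian linear model for $\mu$. Its final posterior is $N(\bar\mu,\Sigma)$, where
$$
\Sigma=\frac{\Lambda^2}d(I+\mathbf A)^{-1},\qquad\mathbf A=\frac{\Lambda^2}{d\sigma^2}\sum_{j\le N}w_j^2x_jx_j^\top .
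$$
Since $\mathbb E|\mu|^2=\Lambda^2=\mathbb E|\bar\mu|^2+\mathbb E\operatorname{tr}\Sigma$, we have
$$
\mathbb E|\bar\mu|^2=\frac{\Lambda^2}d\,\mathbb E\operatorname{tr}\big[\mathbf A(I+\mathbf A)^{-1}\big].
$$
Let $\Pi$ be the projection onto the orthogonal complement of the first $M-1$ centers, or of all centers if there are fewer. Every query with $w_j\ne0$ is within $2\ell\sqrt L$ of one of these centers, so $|\Pi x_j|^2\le4\eta dL$.

Use $\mathbf A(I+\mathbf A)^{-1}\preceq I$ on the span of the centers, and $\mathbf A(I+\mathbf A)^{-1}\preceq\mathbf A$ on its complement. This gives
$$
\operatorname{tr}\big[\mathbf A(I+\mathbf A)^{-1}\big]\le M+\operatorname{tr}(\Pi\mathbf A\Pi)\le M+4b\eta L\Lambda^2 .
$$

A hit requires either $3\sqrt d\,|\bar\mu|\ge\Lambda^2/4$, or $|\langle\mu-\bar\mu,x_j\rangle|\ge\Lambda^2/4$ for some $j\le N+1$ with $|x_j|\le3\sqrt d$. Given all the answers, each such inner product is a centered Gaussian with variance at most $9\Lambda^2$. By Markov's inequality and a union bound, the probability of a hit is at most
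$$
144\Big(\frac M{\Lambda^2}+4b\eta L\Big)+2(N+1)e^{-\Lambda^2/288}.
$$
By (17), this is at most $0.02$ for small $c_3$ and large $d$. ∎

**Proof of Proposition 1.** Part (i) follows from Lemmas 9 and 10, since $\mu$ is typical with probability $1-o(1)$. Part (ii) follows from Lemmas 11 and 12. ∎

**Proof of Theorem 2.** The potential (6) equals $|x|^2/2$ near the origin. On the event in Proposition 1(i), the function $x\mapsto V(\sqrt{3/2}\,x)$ therefore belongs to $\mathcal V$. After rescaling, an algorithm as in the theorem samples from (6) with total variation error at most $1/2$ in case (a), and with Wasserstein error at most $2\varepsilon$ in case (b).

(a) Take $\eta=d^{-1/4}$. On the event in Proposition 1(i), the output lies in $A_\mu\subset E_\mu$ with probability at least $0.49$. Overall it lies in $E_\mu$ with probability at least $0.97\cdot0.49>0.03$. Proposition 1(ii) gives $N>c_3\sigma^2d^{1/4}/L^2$.

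(b) Take
$$
\eta=\max\big\{d^{-1/4},\ (40\varepsilon L/c_2)^{2/3}d^{-1/3}\big\}.
$$
Then $2\varepsilon\le\Lambda/20$. Since $\varepsilon\le\sqrt d/L^3$, we also have $\eta\le CL^{-4/3}\le1/(4L)$ for large $d$.

On the event in Proposition 1(i), couple the output $\hat X$ optimally with $X\sim\pi$. By Markov's inequality, $|\hat X-X|\le\Lambda/6$ with probability at least $0.91$. If in addition $X\in A_\mu$, then $|\hat X|\le3\sqrt d$ and, because this event was constructed with $\mu$ typical,
$$
\langle\mu,\hat X\rangle\ge0.7\Lambda^2-1.1\Lambda^2/6>\Lambda^2/2 .
$$
Thus $\hat X\in E_\mu$ with overall probability at least $0.97\cdot0.9>0.03$. Proposition 1(ii) gives $N>c_3\sigma^2/(\eta L^2)$, which implies the stated bound. ∎
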